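\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Time series experiments and normal limits:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof, from first principles, of the central limit theorem of Bojinov and Shephard for experiments on a single time series. Its only tools are Taylor's formula and the fact that independent normal variables have a normal sum. It uses no martingale limit theorem, characteristic function or stopping time. The same argument covers every lag and step and gives a finite sample error bound. We also derive the underlying moment formulas in a few lines. Two examples show that the original statements need repair: the limit theorem fails if treatment probabilities may approach zero freely, and lagged estimation errors can be correlated.
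\end{abstract}

\section{Introduction}

In a time series experiment one unit is randomized again and again. Each outcome may depend on all earlier treatments, and each treatment probability on all earlier outcomes. \citet{BS}, henceforth BS, showed that temporal averages of causal effects can still be estimated in this setting. Their main theoretical result, Theorem 3, says that the estimation error is asymptotically normal over the randomization. Its proof has two parts. The moments of the errors are found by expanding the covariances of the treatment path indicators. Normality is then taken from the martingale central limit theorem (CLT) of \citet{HH}.

In this paper we replace both parts by direct arguments. The moments are read off from the conditional law of the estimator. For normality we treat the limiting variance as a budget. Each period spends its conditional variance, and the unspent part, if any, is carried by a normal variable. Taylor's formula compares one period with the next, and the variance mismatches add up to exactly the final surplus or deficit. This is the replacement method of \citet{Lindeberg}, arranged so that a random total variance needs no separate treatment. Section \ref{S:other} compares it with the earlier proofs.

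Theorem 3 of BS is false without a regularity condition that its statement omits (Example \ref{Ex:overlap}). Their proof appeals to boundedness in order to obtain a Lindeberg condition. We prove all of its assertions under boundedness in Theorem \ref{T:clt}. So that no generality is lost, Theorem \ref{T:general} derives the limit from the Lindeberg condition alone. Our numbering of, and comments on, the results of BS refer to the arXiv version.

Sections \ref{S:paths} and \ref{S:effects} recall the framework. Section \ref{S:est} computes the moments. Section \ref{S:inf} proves the CLT; that proof needs only Theorem \ref{T:moments} and Lemma \ref{L:budget}. Section \ref{S:other} discusses related work and Section \ref{S:concl} concludes. The Appendix proves two supplements that the main proof does not use.

\section{Treatment paths and potential outcomes}\label{S:paths}

The unit receives treatments $W_t\in\{0,1\}$ for $t=1,\dots,T$. Each path $w_{1:t}$ has a real potential outcome $Y_t(w_{1:t})$, and $Y_t(W_{1:t})$ is observed. The potential outcomes are held fixed, so $\E$, $\Var$ and $\Cov$ are the randomization moments that BS mark with a superscript $R$.

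Let $\F_0\subseteq\dots\subseteq\F_T$ be a filtration to which the treatments are adapted. Put $\F_t=\F_0$ for $t<0$ and write $\E_t=\E(\,\cdot\mid\F_t)$. The outcomes, the design and the filtration may all change with $T$.

\begin{assumption}[Non-anticipating treatment]\label{A:non}
The law of $W_t$ given the past depends on the potential outcomes only through those already observed.
\end{assumption}

This is what allows the experimenter to know the treatment probabilities. It has no further role in the proofs.

\section{Causal effects}\label{S:effects}

Fix a lag $p\ge0$ and a step $q\ge0$, and put
\[
m=p+q+1,\qquad n=T-p.
\]
For $p<t\le T$ the \emph{window} at time $t$ is $B_t=W_{t-m+1:t}$, with indices below $1$ dropped. Write a possible value of the window as $b=(w^\dag,j,w)$, where $j$ is the treatment at time $t-p$. For each $t$ take non-stochastic weights $a_{w^\dag,w}\ge0$ that sum to one, and define the signed, weighted outcome
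\[
g_t(b)=(2j-1)\,a_{w^\dag,w}\,Y_t(W_{1:t-m},b).
\]
For each $b$ it is $\F_{t-m}$-measurable.

\begin{definition}[Lagged and stepped causal effects]
The $q$ step $p$ lag causal effect and its temporal average are
\[
\tau_t=\sum_b g_t(b),\qquad \bar\tau=\frac1n\sum_{t=p+1}^T\tau_t .
\]
\end{definition}

These are the $\tau^{(q)}_{t,p}(\{1\},\{0\})$ and $\bar\tau_p^{(q)}$ of BS. Their Theorem 3 concerns the case $m=1$, where $\tau_t=Y_t(W_{1:t-1},1)-Y_t(W_{1:t-1},0)$.

\section{Experiments and estimation}\label{S:est}

\subsection{The estimator at one time}

\begin{assumption}[Probabilistic treatment]\label{A:prob}
For every $t$, $\;0<\Pr(W_t=1\mid\F_{t-1})<1$.
\end{assumption}

The path propensities $p_t(b)=\Pr(B_t=b\mid\F_{t-m})$ are then positive. The \citet{HT} estimator used by BS and its error are
\[
\hat\tau_t=\frac{g_t(B_t)}{p_t(B_t)},\qquad u_t=\hat\tau_t-\tau_t .
\]
We index an error by the end of its window, whereas BS use the start. Thus $u_t$ is $\F_t$-measurable.

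\begin{theorem}[Moments of the estimation error]\label{T:moments}
Under Assumption \ref{A:prob}, $\E|u_t|<\infty$, $\E_{t-m}u_t=0$ and
\[
\Var(u_t\mid\F_{t-m})=\nu_t^2-\tau_t^2,\qquad\text{where}\quad
\nu_t^2=\sum_b\frac{g_t(b)^2}{p_t(b)}=\E_{t-m}\hat\tau_t^2 .
\]
Moreover, $\Cov(u_s,u_t)=0$ whenever $|s-t|\ge m$.
\end{theorem}

Proof. Given $\F_{t-m}$, the estimator takes the value $g_t(b)/p_t(b)$ on an event of probability $p_t(b)$. Its first two moments are therefore $\tau_t$ and $\nu_t^2$. Likewise $\E_{t-m}|u_t|\le2\sum_b|g_t(b)|\le4\max_w|Y_t(w)|$, a finite constant. If $s\le t-m$, then $u_s$ is $\F_{t-m}$-measurable, so $u_su_t$ is integrable with mean zero. \done

For $q=0$, $\nu_t^2$ is the single sum in Theorem 1 of BS and $\tau_t^2$ is the double sum. That theorem also asserts zero covariance for all $s\ne t$. We have proved this for $p=0$. It is false for every $p\ge1$.

\begin{example}\label{Ex:corr}
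Take $q=0$, uniform weights $2^{-p}$ and independent fair coin treatments. Write $\xi_t=2W_t-1$, and for $t>p$ let the outcome along every path be
\[
Y_t=\tfrac12\,\xi_{t-p}\,(\xi_{t-p}+\dots+\xi_t).
\]
Then $\hat\tau_t=2\xi_{t-p}Y_t=\xi_{t-p}+\dots+\xi_t$ and $\tau_t=\E_{t-m}\hat\tau_t=0$. Hence $\Var(u_t)=m$ and $\Cov(u_t,u_{t+1})=p$.
\end{example}

\subsection{The temporal average}

Put $\hat{\bar\tau}=n^{-1}\sum_t\hat\tau_t$ and $U=\sum_tu_t=n(\hat{\bar\tau}-\bar\tau)$. Since $\bar\tau$ is itself random, bias and variance refer to the error $\hat{\bar\tau}-\bar\tau$.

\begin{theorem}[Moments of the average error]\label{T:average}
Under Assumption \ref{A:prob}, $\E(\hat{\bar\tau}-\bar\tau)=0$ and
\[
\Var(\hat{\bar\tau}-\bar\tau)\le\frac m{n^2}\sum_t\Var(u_t)\le\frac m{n^2}\sum_t\E\,\nu_t^2 .
\]
The first inequality is an equality when $m=1$.
\end{theorem}

Proof. Split $U=U_1+\dots+U_m$ according to $t$ modulo $m$. By Theorem \ref{T:moments} the terms of each $U_j$ are centered and uncorrelated. Now use $U^2\le m\sum_jU_j^2$. \done

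The factor $m$ cannot be lowered, since $\Var(U)\sim m^2n$ and $\nu_t^2=m$ in Example \ref{Ex:corr}.

Lemma 1 and Theorem 2 of BS use uniform weights, $q=0$ and the bound
\[
\sigma_{t,p}^2=\sum_bY_t(W_{1:t-m},b)^2\,\frac{1+c_p\,p_t(b)}{p_t(b)},
\]
with a constant $c_p\ge0$.\footnote{Their proof has $c_p=2(2^p-1)$. Their statement has $2(2^{p-1}-1)$, which is negative only at $p=0$; there their Example 9 uses $c_0=0$.} Since $\sigma_{t,p}^2\ge4^p\nu_t^2\ge m\nu_t^2$, both results follow from ours. In particular their Theorem 2 survives Example \ref{Ex:corr}.

\section{Experiments and large sample inference}\label{S:inf}

\subsection{Bounded experiments}

\begin{assumption}[Boundedness]\label{A:bdd}
There are constants $M<\infty$ and $0<\delta\le1/2$, free of $t$ and $T$, such that $|Y_t(w_{1:t})|\le M$ for all paths and $\delta\le\Pr(W_t=1\mid\F_{t-1})\le1-\delta$.
\end{assumption}

BS invoke the bound on outcomes in their proof. Both bounds are explicit in the later version of the theorem in \citet{BRS}. The first alone does not suffice.

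\begin{example}\label{Ex:overlap}
Let $m=1$, let the treatments be independent with $\Pr(W_t=1)=4^{-t}$, and let $Y_t(w_{1:t})=2^{-t}w_t$. Assumptions \ref{A:non} and \ref{A:prob} hold and the outcomes are bounded. The error $u_t=2^tW_t-2^{-t}$ has conditional variance $1-4^{-t}$, so the average conditional variance tends to $1$. Yet $\E|U|\le2\sum_t2^{-t}\le2$, so $U/\sqrt T$ tends to $0$ and not to $N(0,1)$.
\end{example}

\subsection{A comparison with the normal law}

Call $f$ \emph{smooth} if it and its first three derivatives are bounded and continuous. Write $\|\cdot\|$ for the supremum norm. Let $N$ and $N'$ be standard normal variables, independent of each other and of the experiment.

\begin{lemma}\label{L:budget}
Let $X_t$ be $\F_t$-measurable with $\E_{t-1}X_t=0$ and $|X_t|\le\kappa$, for $t=1,\dots,T$. Put $v_t=\E_{t-1}X_t^2$, $S_t=\sum_{s\le t}X_s$ and $V_t=\sum_{s\le t}v_s$. For every constant $\eta\ge0$ and every smooth $f$,
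\[
|\E f(S_T)-\E f(\eta N)|\le\tfrac12\|f''\|\,\E|V_T-\eta^2|+\tfrac12\|f'''\|\,T\kappa^3 .
\]
\end{lemma}

Proof. Let $r_t=\max(\eta^2-V_t,0)$ be the unspent budget and let $d_t=r_{t-1}-r_t$. Both are $\F_{t-1}$-measurable, and $0\le d_t\le v_t\le\kappa^2$. Put
\[
A_t=S_t+\sqrt{r_t}\,N,\qquad C_t=S_{t-1}+\sqrt{r_t}\,N .
\]
Then $A_0=\eta N$ and $A_t=C_t+X_t$. Also $A_{t-1}$ has the same law as $C_t+\sqrt{d_t}\,N'$, since given $\F_{t-1}$ both are $N(S_{t-1},r_{t-1})$.

Given $\F_{t-1}$ and $N$, the point $C_t$ is fixed. The increments $X_t$ and $\sqrt{d_t}\,N'$ have mean zero, variances $v_t$ and $d_t$, and absolute third moments at most $\kappa^3$ and $2\kappa^3$. Taylor's formula at $C_t$ therefore gives
\[
|\E f(A_t)-\E f(A_{t-1})|\le\tfrac12\|f''\|\,\E(v_t-d_t)+\tfrac12\|f'''\|\,\kappa^3 .
\]
Taylor's formula at $S_T$, given $\F_T$, gives $|\E f(S_T)-\E f(A_T)|\le\frac12\|f''\|\,\E r_T$. Add these $T+1$ inequalities and use
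\begin{equation}\label{E:budget}
\sum_{t=1}^T(v_t-d_t)+r_T=V_T-\eta^2+2r_T=|V_T-\eta^2| .
\end{equation}
This proves the lemma. \done

\subsection{The central limit theorem}

When $m=1$ the errors $u_t$ are martingale differences, and the lemma applies to them directly. To cover all $m$ at once, use the revisions in the forecast of the total error:
\[
D_t=\E_tU-\E_{t-1}U,\qquad \hat\eta_T^2=\frac1n\sum_{t=1}^T\Var(D_t\mid\F_{t-1}).
\]
The $D_t$ are martingale differences, and they sum to $U$ because $\E_0U=0$. Only the errors $u_s$ with $t\le s<t+m$ contribute to $D_t$. Indeed, earlier errors are already known at time $t-1$, and later ones still have forecast zero at time $t$ by Theorem \ref{T:moments}. In particular $D_t=u_t$ when $m=1$.

\begin{theorem}[Central limit theorem]\label{T:clt}
Fix $p$ and $q$. Under Assumption \ref{A:bdd}, $\Var(u_t)$ is uniformly bounded,
\[
\Var\{\sqrt n(\hat{\bar\tau}-\bar\tau)\}=\frac1n\sum_{t=1}^T\Var(D_t),
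\]
and $\sqrt n(\hat{\bar\tau}-\bar\tau)=O_p(1)$. If $\hat\eta_T^2\overset{p}{\to}\eta^2$ for a constant $\eta\ge0$ as $T\to\infty$, then
\[
\sqrt n(\hat{\bar\tau}-\bar\tau)\overset{d}{\to}N(0,\eta^2).
\]
\end{theorem}

Proof. Successive conditioning gives $p_t(b)\ge\delta^m$. Hence $|u_t|\le M\delta^{-m}+2M\le2M\delta^{-m}$, and so $|D_t|\le K=4mM\delta^{-m}$. Martingale differences are uncorrelated, which gives the variance formula. Its right side is at most $TK^2/n$, so Chebyshev's inequality gives the $O_p(1)$ claim. Lemma \ref{L:budget} with $X_t=D_t/\sqrt n$ gives
\begin{equation}\label{E:finite}
\bigl|\E f\{\sqrt n(\hat{\bar\tau}-\bar\tau)\}-\E f(\eta N)\bigr|
\le\frac{\|f''\|}2\,\E|\hat\eta_T^2-\eta^2|+\frac{\|f'''\|}2\,\frac{TK^3}{n^{3/2}} .
\end{equation}
Since $\hat\eta_T^2\le TK^2/n$ is bounded, it converges in mean, and the right side tends to zero. Squeezing the indicator of a half line between smooth functions completes the proof. \done

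With $p=q=0$ we have $n=T$ and $D_t=u_t$, and these are exactly the conclusions of Theorem 3 of BS. For lagged effects the $D_t$ cannot be replaced by the $u_t$. In Example \ref{Ex:corr}, $D_t=m\xi_t$ for $p<t\le T-p$, so $\eta^2=m^2$, although each error has variance $m$.

\subsection{Unbounded experiments and conservative tests}

The theorem that BS cite allows unbounded increments and, for nested filtrations, a random limiting variance. After one truncation, so does the argument of Lemma \ref{L:budget}.

\begin{theorem}[Lindeberg version]\label{T:general}
Let Assumption \ref{A:prob} hold. Suppose $\hat\eta_T^2\overset{p}{\to}\eta^2$ and, for every $\varepsilon>0$,
\[
L_T(\varepsilon)=\frac1n\sum_{t=1}^T\E_{t-1}\bigl(D_t^2\,1_{|D_t|>\varepsilon\sqrt n}\bigr)\overset{p}{\to}0 .
\]
Here $\eta\ge0$ is a constant. It may instead be a finite random variable if the experiments share a probability space and $\F_{T,t}\subseteq\F_{T+1,t}$, where $\F_{T,t}$ is the filtration of the $T$-th experiment. Then $\sqrt n(\hat{\bar\tau}-\bar\tau)\overset{d}{\to}\eta N$, with $N$ independent of $\eta$.
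\end{theorem}

Proof. See Appendix \ref{App:general}.\medskip

The variance $\hat\eta_T^2$ involves unobserved outcomes. Theorem \ref{T:average} suggests an observable substitute.

\begin{theorem}[Conservative inference]\label{T:test}
Under the conditions of Theorem \ref{T:clt} with $\eta>0$, for every $z>0$,
\[
\limsup_{T\to\infty}\Pr\left\{|\hat{\bar\tau}-\bar\tau|>\frac zn\Bigl(m\sum_t\hat\tau_t^2\Bigr)^{1/2}\right\}\le\Pr(|N|>z).
\]
\end{theorem}

Proof. See Appendix \ref{App:test}.\medskip

For $m=1$ this justifies the conservative test of BS. For lagged effects the factor $m$ matters. Without it the studentized error in Example \ref{Ex:corr} tends to $N(0,m)$, and at $p=1$ a nominal 5\% test has limiting size about 17\%.

\section{Connection to other work}\label{S:other}

\subsection{Bojinov, Shephard et al}

The framework, the estimators and the case $m=1$ of Theorem \ref{T:clt} are due to BS. \citet{BRS} extend them to panels. Their Theorem 3.1 already writes the conditional variance as a second moment minus the squared effect, and \citet{Ham} use the resulting bound for $m=1$. Our Theorem \ref{T:moments} adds only a brief derivation and the correct range for zero covariance. \citet{LD} allow for serial correlation in regression estimators of different lagged effects, under independent treatments and restrictions on carryover. Splitting a sum into residue classes is an old device, used for instance by \citet{Hoeffding}. Passing to forecast revisions is the standard Doob martingale construction, applied to limit theorems in the manner of \citet{Gordin}.

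\subsection{Lindeberg, L\'evy and replacement proofs}

Replacing one summand at a time by a normal variable is the idea of \citet{Lindeberg}, which \citet{Levy} carried to martingales. The arguments closest to Lemma \ref{L:budget} are those of \citet{Bolthausen} and \citet{Rollin}, from which we take the normal variable that carries the remaining variance.

Those arguments have two stages. The first assumes that $V_T$ is almost surely constant. The second stops the martingale, pads it with artificial increments until its total variance is constant, checks the moment conditions for the new martingale, and compares the new sum with the old one. See Corollary 2.4 of \citet{Rollin} and Section 2 of \citet{Mourrat}, who suggests that the idea originates with \citet{Dvoretzky}. Taking the positive part of the budget removes the whole second stage: the identity (\ref{E:budget}) does its work. We know of no earlier use of this shortcut, although it is small enough that it may have been noticed. Those papers also obtain rates in the Kolmogorov and Wasserstein distances, which we do not attempt.

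\subsection{Characteristic function proofs}

The proof of Theorem 3.2 of \citet{HH} follows \citet{McLeish}. It uses a complex product and the realized sum of squares, so a further step is needed to pass from conditional variances to squares. The shortest earlier route to Theorem \ref{T:clt} that we know is to specialize Theorem 35.12 of \citet{Billingsley} to bounded increments; see also \citet{Brown}. That calculation is about as long as Lemma \ref{L:budget}, but it yields only the convergence of characteristic functions. It must be completed by the continuity theorem, whose usual proof needs Fourier uniqueness and a compactness argument. Lemma \ref{L:budget} needs no such completion.

\section{Conclusion}\label{S:concl}

The CLT for time series experiments follows from the conditional law of the Horvitz--Thompson estimator, Taylor's formula and the identity (\ref{E:budget}). The proof applies to all fixed lags and steps and gives the explicit bound (\ref{E:finite}). For lagged effects, overlapping windows can inflate the variance by a factor as large as the window length, and conservative tests should allow for this.

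\appendix

\section{Appendix}

\subsection{Proof of Theorem \ref{T:general}}\label{App:general}

Use the notation of Lemma \ref{L:budget} with $X_t=D_t/\sqrt n$, so that $V_T=\hat\eta_T^2$. Put $v^*=\max_tv_t$. Since $v^*\le\varepsilon^2+L_T(\varepsilon)$ for every $\varepsilon$, we have $v^*\overset{p}{\to}0$.

Fix $c>0$ and replace $X_t$ by $X_t1_{V_t\le c}$. The indicator is $\F_{t-1}$-measurable, so the new terms are martingale differences, and they still satisfy the Lindeberg condition. Their total conditional variance is at most $c$ and lies within $v^*$ of $\min(V_T,c)$, so it tends in probability to $\min(\eta^2,c)$. The sum changes only when $V_T>c$, and $\lim_{c\to\infty}\limsup_T\Pr(V_T>c)=0$. It therefore suffices to treat the case $V_T\le c$. Then $V_T-\eta^2$, $L_T(\varepsilon)$ and $v^*$ all tend to zero in mean.

In the proof of Lemma \ref{L:budget}, $\kappa$ entered only through the Taylor remainders. The remainder at an increment $x$ is at most $\min(\|f''\|x^2,\|f'''\||x|^3/6)$. Split the terms $X_t$ according to whether $|X_t|\le\varepsilon$, and use $\sum_td_t^{3/2}\le c\sqrt{v^*}$ for the normal terms. The expected remainders then sum to at most
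\[
\tfrac16\|f'''\|\,c\,\varepsilon+\|f''\|\,\E L_T(\varepsilon)+\tfrac13\|f'''\|\,c\,\E\sqrt{v^*}.
\]
As $\varepsilon$ is arbitrary, their sum tends to zero. This settles the case of constant $\eta$.

For random $\eta$, fix $k>p$ and let $\zeta_k\le c$ be the total conditional variance of the truncated terms in the $k$-th experiment. By nesting, $\zeta_k$ is $\F_{T,k}$-measurable for $T\ge k$. Run the same argument on $X_{k+1},\dots,X_T$ with initial budget $\zeta_k$. This is allowed because the unspent budget at each time $t>k$ is still known at time $t-1$. The omitted terms have total variance at most $k\,\E v^*\to0$. Hence
\[
\limsup_{T\to\infty}\bigl|\E f(S_T)-\E f(\sqrt{\zeta_k}\,N)\bigr|\le\tfrac12\|f''\|\,\E|\eta^2-\zeta_k| .
\]
Finally let $k\to\infty$, so that $\zeta_k\to\eta^2$ in mean. \done

\subsection{Proof of Theorem \ref{T:test}}\label{App:test}

Put $\Delta_{t,s}=\E_tu_s-\E_{t-1}u_s$, which vanishes unless $s-m<t\le s$. Then $D_t=\sum_s\Delta_{t,s}$ and $u_s=\sum_t\Delta_{t,s}$. Let $h_s=\sum_t\E_{t-1}\Delta_{t,s}^2$. For fixed $s$ the $\Delta_{t,s}$ are uncorrelated given $\F_{s-m}$, so
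\[
\E_{s-m}h_s=\E_{s-m}u_s^2=\E_{s-m}\hat\tau_s^2-\tau_s^2 .
\]
Thus $e_s=\hat\tau_s^2-\tau_s^2-h_s$ is uniformly bounded and $\F_s$-measurable, with $\E_{s-m}e_s=0$. Splitting into residue classes as in Theorem \ref{T:average} shows that $n^{-1}\sum_se_s\to0$ in mean square. By the Cauchy--Schwarz inequality $D_t^2\le m\sum_s\Delta_{t,s}^2$, so
\[
\hat\eta_T^2\le\frac mn\sum_sh_s\le\frac mn\sum_s\hat\tau_s^2+o_p(1).
\]
For any $0<\lambda<1$ it follows that $(m/n)\sum_s\hat\tau_s^2\ge\lambda^2\eta^2$ with probability tending to one. By Theorem \ref{T:clt} the upper limit in the statement is at most $\Pr(|N|>\lambda z)$. Let $\lambda\uparrow1$. \done

\end{document}
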